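\documentclass[11pt,a4paper]{article}
\usepackage[a4paper,total={150mm,240mm}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\newcommand{\wt}{\widetilde}

\title{Faster and Sparser Wavelet Decompositions of Product-Convolution Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a product-convolution operator on a $d$-dimensional grid of $N$ points, with a fixed number of terms, bounded multipliers and $\alpha$-asymptotically smooth kernels. Escande and Weiss showed that its wavelet matrix can be computed to precision $\eta$ in spectral norm with $O(N\log^2N\,\eta^{-d/\alpha})$ operations. We reduce this cost to $O(NL\log(2N/L))$, where $L=\min(N,\eta^{-d/(\alpha+d/2)})$, and to $O(NL)$ when the multipliers are H\"older continuous. These bounds require a wavelet with more than $\alpha$ vanishing moments, and hold with high probability over a random table that is drawn once for all operators. If the wavelet also has smoothness greater than $\alpha$, both bounds are optimal in the worst case, even for the number of coefficients of the output. Under the original hypotheses, a deterministic variant achieves the same bounds with an arbitrarily small loss in the exponent of $\eta$.
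\end{abstract}

\section{Introduction}

Many integral operators are nearly sparse in a wavelet basis \cite{BCR,Cohen}, and iterative solvers for inverse problems can profit greatly from this fact \cite{EW18}. Two costs determine the value of the approach: the number of coefficients to be stored, and the time needed to find them. This paper studies both costs for operators given by a product-convolution expansion.

\paragraph{Product-convolution expansions}
Let $\mathcal E$ be the space of real functions on a periodic $d$-dimensional grid $\Omega$ of $N$ points. We consider operators
\begin{equation}\label{eq:pc}
Hf=\sum_{k=1}^m u_k\star(v_k\odot f),\qquad u_k,v_k\in\mathcal E,
\end{equation}
where $\star$ is the convolution and $\odot$ the pointwise product. They are a standard model for spatially varying blurs \cite{EW17}.

\paragraph{Wavelet decompositions}
Let $\Theta$ be the matrix of $H$ in a compactly supported orthogonal wavelet basis. For kernels in the class $\mathcal A_\alpha$ of Definition \ref{def:class}, Escande and Weiss \cite[Theorem 3.1]{EW} compute a matrix within $\eta$ of $\Theta$ in spectral norm with
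\begin{equation}\label{eq:old}
O\big(m^{\max(1,d/\alpha)}N\log^2N\,\eta^{-d/\alpha}\big)
\end{equation}
operations. They bound its number of coefficients by $O(N\log^2N\,\eta^{-d/\alpha})$, and their proof gives this count with a single logarithm. In \cite[Remark 3.3]{EW} they regard the result as optimal up to logarithms, since $d/\alpha$ is the classical compression exponent, and they suggest that regular multipliers should remove the logarithms. We know of no later improvement of \eqref{eq:old}. Recent work on sparse wavelet matrices such as \cite{CS} concerns a different problem, their estimation from noisy data.

\paragraph{The contribution}
We show that the exponent $d/\alpha$ can be lowered to
\[
p=\frac{d}{\alpha+d/2}<\min\Big(2,\frac d\alpha\Big).
\]
For instance, $\eta^{-2}$ becomes $\eta^{-1}$ when $d=2$ and $\alpha=1$. Normalize the expansion so that the quantity $S$ in \eqref{eq:L} equals $1$, and set $L=\min(N,\eta^{-p})$.
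\begin{itemize}
\item If the wavelet has more than $\alpha$ vanishing moments, a randomized algorithm returns $O(NL\log(2N/L))$ coefficients in $O(mNL\log(2N/L))$ operations.
\item If, in addition, the multipliers are H\"older continuous of any order, the logarithm disappears from both bounds. This confirms the suggestion made in \cite{EW}.
\item For wavelets of smoothness greater than $\alpha$, both coefficient counts are optimal in the worst case. The running times are then optimal for bounded $m$.
\item Under the hypotheses of \cite{EW} alone, every exponent larger than $p$ is achieved deterministically, at the price of a power of $\log(2m)$.
\end{itemize}

The gain has a simple origin. Beyond the radius $R$, a sequence decaying like $|l|^{-d-\alpha}$ has $\ell^1$ norm $R^{-\alpha}$, but $\ell^2$ norm $R^{-\alpha-d/2}$. Discarding this tail may cost the first quantity, while sampling and reweighting it costs only the second.

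This square-root gain is well known in sparse trigonometric approximation \cite{DT,MSU} and in entrywise matrix sparsification \cite{AM}. Sampling patterns that are valid for whole classes of matrices are studied in \cite{BDM}. We also use the non-standard form of Beylkin, Coifman and Rokhlin \cite{BCR}, a diagonal correction in the spirit of Yang \cite{Yang}, and the method of light and heavy pairs of Kahn and Szemer\'edi \cite{FKS,FO}. The work done here consists in deriving the decay of the non-standard form from the hypotheses of \cite{EW}, in obtaining the gain at all scales without logarithmic loss, and in proving the lower bounds.

\section{Preliminaries}

Let $\T_j=(\Z/2^j\Z)^d$, $\Omega=\T_J$ and $N=2^{dJ}$ with $J\geq1$. On $\Z^d$ or on a torus, $|x|$ is the sup-distance from $x$ to $0$, and $\tau_x$ is the translation by $x$. The symbol $\|\cdot\|$ stands for the Euclidean norm of vectors and the spectral norm of matrices. Arithmetic operations, comparisons, memory accesses and draws of a random index have unit cost. The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $d$, the wavelet and the exponents in the statements.

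We identify a finitely supported sequence $F$ with the Laurent polynomial $\sum_nF[n]z^n$ and write $\check F(z)=F(1/z)$.

\subsection{One dimensional filters}

Fix a real, compactly supported orthonormal scaling function $\phi$, with filters $h$ and $g(z)=zh(-1/z)$ \cite{Daub}. They satisfy $h(1)=\sqrt2$ and
\begin{equation}\label{eq:qmf}
h\check h+g\check g=2.
\end{equation}
The number $M\geq1$ of vanishing moments is the order of the zero of $g$ at $1$, which is also that of $h$ at $-1$. Put $h_a(z)=\prod_{i=0}^{a-1}h(z^{2^i})$, so that $\|h_a\|=1$. The upper bounds use no regularity of $\phi$ beyond the following classical fact, see e.g.\ \cite{Vil}.

\begin{lemma}\label{lem:reg}
There is $\sigma>0$ such that $\|(1-z)h_a\|\lesssim2^{-\sigma a}$ for all $a\geq0$.
\end{lemma}
\begin{proof}
The refinement equation gives $\|(1-z)h_a\|=\|\phi-\phi(\cdot-2^{-a})\|_{L^2}\to0$. Write $h=(1+z)f$ and define $f_a$ like $h_a$, so that $(1-z)h_a=(1-z^{2^a})f_a$. The support of $f_a$ has length less than $K2^a$ for a fixed integer $K$. Hence
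\[
\sqrt2\|f_a\|=\|(1-z^{K2^a})f_a\|\leq K\|(1-z^{2^a})f_a\|\to0.
\]
Next, $f_{a+b}(z)=f_a(z)f_b(z^{2^a})$, and the translates of $f_a$ by $2^a\Z$ have bounded overlap. Thus $\|f_{a+b}\|\lesssim\|f_a\|\|f_b\|$. It follows that $\|f_a\|$ decays geometrically.
\end{proof}

\subsection{Wavelet bases on \texorpdfstring{$\mathcal E$}{E}}

For $e\in\{0,1\}^d$, let $G^e(z)=\prod_{e_i=0}h(z_i)\prod_{e_i=1}g(z_i)$. Let $\psi^0_{J,l}$ be the Dirac mass at $l$, and define
\[
\psi^e_{j,l}=\sum_{n\in\Z^d}G^e[n]\,\psi^0_{j+1,2l+n},\qquad 0\leq j<J,\quad l\in\T_j.
\]
The wavelet basis consists of $\psi^0_{0,0}$ and the $\psi^e_{j,l}$ with $e\ne0$. These vectors are the columns of an orthogonal matrix $\Psi$, and $\Theta=\Psi^*H\Psi$. For $\lambda=(j,e,l)$ we write $\psi_\lambda=\psi^e_{j,l}$, $|\lambda|=j$ and $x_\lambda=2^{-j}l\in(\R/\Z)^d$. The support of $\psi_\lambda$ lies within $O(2^{J-j})$ of $2^Jx_\lambda$.

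Let $W^e_j$ be the isometry with columns $(\psi^e_{j,l})_{l\in\T_j}$. Set $P_j=W_j^0W_j^{0*}$. Let $Q_j=P_{j+1}-P_j$ for $0\leq j<J$, $Q_{-1}=P_0$, and $Q_j=0$ otherwise. The $Q_j$ are mutually orthogonal projectors whose sum is the identity.

The \emph{non-standard form} \cite{BCR} of a convolution $U=u\star\cdot$ is the identity
\begin{equation}\label{eq:ns}
U=P_0UP_0+\sum_{j=0}^{J-1}U^{(j)},\qquad U^{(j)}=\sum_{(e,e')\ne(0,0)}W_j^e\,T_j^{e,e'}\,W_j^{e'*},
\end{equation}
where $T_j^{e,e'}=W_j^{e*}UW_j^{e'}$. These matrices are circulant: $T_j^{e,e'}[x,y]=t_j^{e,e'}[x-y]$.

\section{Main results}

\subsection{Assumptions}

\begin{definition}[{Class $\mathcal A_\alpha$ \cite{Cohen,EW}}]\label{def:class}
A kernel $u$ belongs to $\mathcal A_\alpha$ with constant $C$ if, for all elements $\psi_\lambda,\psi_\mu$ of the basis,
\begin{equation}\label{eq:class}
|\langle u\star\psi_\lambda,\psi_\mu\rangle|\leq C\,2^{-(d/2+\alpha)||\lambda|-|\mu||}\,\vartheta(\lambda,\mu)^{-d-\alpha}.
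\end{equation}
Here $\vartheta(\lambda,\mu)=1+2^{\min(|\lambda|,|\mu|)}\operatorname{dist}(\operatorname{supp}\psi_\lambda,\operatorname{supp}\psi_\mu)$, the grid being rescaled to the unit torus.
\end{definition}

Observe that $\vartheta(\lambda,\mu)\asymp1+2^{\min(|\lambda|,|\mu|)}|x_\lambda-x_\mu|$. The hypotheses of \cite{EW} can be stated as follows.

\begin{assumption}\label{ass}
The operator $H$ is given by \eqref{eq:pc}, each $u_k$ belongs to $\mathcal A_\alpha$ with constant $C_k$, and $0<\alpha\leq M$.
\end{assumption}

Our bounds involve the quantities
\begin{equation}\label{eq:L}
S=\sum_{k=1}^mC_k\|v_k\|_\infty,\qquad L=\min\big(N,(S/\eta)^p\big),\qquad p=\frac d{\alpha+d/2}.
\end{equation}
For $0<\beta\leq1$, we define $S_\beta$ and $L_\beta$ in the same way, with $\|v\|_\infty$ replaced by
\[
\|v\|_{C^\beta}=\|v\|_\infty+\max_{x\neq y}\frac{|v(x)-v(y)|}{(2^{-J}|x-y|)^\beta}.
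\]

\subsection{The algorithm and its guarantees}\label{sec:algo}

\paragraph{The sampling table}
Let $R\geq1$ be a power of two, $\epsilon=\alpha/(2d+4\alpha)$ and $s_*=\lfloor\log_2R/(2\epsilon)\rfloor$. For $1\leq s\leq s_*$, put
\[
r=2^sR,\qquad w=2^{s+\lfloor\epsilon s\rfloor},\qquad n=r^d,\qquad q=w^d,\qquad D=D_s=n/q.
\]
Since $2^{\epsilon s}\leq R^{1/2}$, the integer $w$ divides $r$, and
\begin{equation}\label{eq:D}
D_s\asymp R^d2^{-\epsilon ds},\qquad D_s\geq R^{d/2},\qquad n\leq D_s^{2+1/\epsilon}.
\end{equation}
Let $X=[0,r)^d$ and $Y=[-r,2r)^d$ in $\Z^d$, and partition $Y$ into $3^dD$ cubic \emph{cells} of side $w$. For each $x\in X$ and each cell $Z$, draw two uniform points $y_{xZ},y'_{xZ}\in Z$, all draws being independent. The \emph{table} is the collection of these points for all $(R,s)$. It depends on neither $N$ nor $H$, and only the part in use has to be generated.

For a sequence $t$ supported in $\{|l|<r\}$, let $\Gamma_t=(t[x-y])_{x\in X,y\in Y}$. Its sampled version is
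\begin{equation}\label{eq:sample}
(\wt\Gamma_tf)(x)=\sum_Z\Big(q\,t[x-y_{xZ}]\big(f(y_{xZ})-f(y'_{xZ})\big)+f(y'_{xZ})\sum_{y\in Z}t[x-y]\Big).
\end{equation}
This estimate of $\Gamma_tf$ is unbiased. It is also exact when $f$ is constant on each cell, which will prevent the errors from accumulating across scales.

\paragraph{Sparsification at radius $R$}
Let $T$ be a circulant matrix on $\T_j$, and view its generator as a sequence on $\Z^d\cap[-2^{j-1},2^{j-1})^d$. We define $\wt T$ by splitting the generator into three parts.
\begin{itemize}
\item The \emph{near field} $|l|<R$ is kept.
\item For $1\leq s\leq s_*$, the \emph{shell} $r/2\leq|l|<r$ is sampled. It is empty unless $r\leq2^j$. In that case, we tile $\T_j$ by the blocks $x_0+X$ with $x_0\in r\Z^d$. On each block we apply \eqref{eq:sample} to the restriction of the periodic function $f$ to $x_0+Y$.
\item The \emph{tail} $|l|\geq2^{s_*}R$ is removed, and its sum is added to the diagonal.
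\end{itemize}
Applying this to every $T_j^{e,e'}$ in \eqref{eq:ns} yields operators $\wt U^{(j)}$ and $\wt U$. When $e=0$, we sparsify the transposed matrix and transpose the result.

\medskip
Write $U_k=u_k\star\cdot$ and $V_k=\operatorname{diag}(v_k)$. Algorithm \ref{alg} assembles $\wt\Theta=\sum_k\Psi^*\wt U_kV_k\Psi$ exactly. It uses a sufficiently large constant $c_0\geq1$.

\begin{algorithm}[ht]
\begin{algorithmic}
\Require A precision $0<\eta\leq S$
\State Let $R$ be the least power of two with $R^{\alpha+d/2}\geq c_0S/\eta$
\State Replace $R$ by $\min(R,2^J)$ and set $j_0=\log_2R$
\For{$k=1,\dots,m$}
\State Compute the non-standard form of $U_k$ \Comment{$O(N)$}
\State Sparsify it at radius $R$ \Comment{$O(NR^d)$}
\EndFor
\ForAll{$\psi\in\{\psi^0_{j_0,l}\}\cup\{\psi^e_{i,l}:i\geq j_0,\ e\neq0\}$}
\State Compute the column $\sum_k\Psi^*\wt U_k(v_k\odot\psi)$ \Comment{Lemma \ref{lem:apply}}
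\EndFor
\State Wavelet transform each row of the block of columns $\psi^0_{j_0,l}$ \Comment{$O(NR^d)$}
\State \Return the resulting matrix $\wt\Theta$
\end{algorithmic}
\caption{Wavelet decomposition through a sampled non-standard form}\label{alg}
\end{algorithm}

\begin{theorem}\label{thm:main}
Fix the wavelet and $0<\alpha<M$. With probability at least $0.99$ over the table, the following holds simultaneously for all $N$, all $H$ satisfying Assumption \ref{ass} and all $0<\eta\leq S$. Algorithm \ref{alg} returns a matrix with $\|\Theta-\wt\Theta\|\leq\eta$ in
\[
O\big(mNL\log(2N/L)\big)
\]
operations, and this matrix has $O(NL\log(2N/L))$ non-zero coefficients.
\end{theorem}

\begin{theorem}[H\"older multipliers]\label{thm:holder}
Under the same hypotheses and on the same event, let $0<\beta\leq1$ and $0<\eta\leq S_\beta$. The variant described in Section \ref{sec:holder} returns a matrix with $\|\Theta-\wt\Theta\|\leq\eta$ and $O(NL_\beta)$ non-zero coefficients in $O(mNL_\beta)$ operations.
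\end{theorem}

Under Assumption \ref{ass}, the condition $\alpha<M$ is automatic unless $\alpha$ is an integer. The next result also covers $\alpha=M$, and it uses no randomness.

\begin{theorem}[Deterministic algorithms]\label{thm:det}
Let $p'>p$. Under Assumption \ref{ass}, there are deterministic algorithms that satisfy the conclusions of Theorems \ref{thm:main} and \ref{thm:holder} with $L$ replaced by $\min\big(N,(S\log_2(2m)/\eta)^{p'}\big)$, and likewise for $L_\beta$.
\end{theorem}

\begin{remark}
The constant in \eqref{eq:old} absorbs the $C_k$ and $\sum_k\|v_k\|_\infty^{d/\alpha}$. Since
\[
mL\leq m(S/\eta)^{d/\alpha}\leq m^{\max(1,d/\alpha)}\eta^{-d/\alpha}\sum_k(C_k\|v_k\|_\infty)^{d/\alpha},
\]
Theorem \ref{thm:main} loses nothing in its dependence on $m$. Unlike \cite{EW}, we do not track the length of the filters. Our results are asymptotic, and we make no claim about running times at practical sizes.
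\end{remark}

\subsection{Optimality}

\begin{theorem}\label{thm:lower}
Assume that $0<\alpha<M$ and that $\phi\in C^{\bar\alpha}$ for some $\bar\alpha>\alpha$. There are $c,\eta_0>0$ such that the following holds for all $N$ and $0<\eta\leq\eta_0$, with $L=\min(N,\eta^{-p})$.
\begin{enumerate}
\item There are $u\in\mathcal A_\alpha$ with constant $1$ and $v\in\{-1,1\}^\Omega$ such that, for $H=u\star(v\odot\cdot)$, every matrix within $\eta$ of $\Theta$ has at least $cNL\log(2N/L)$ non-zero coefficients.
\item There is $u\in\mathcal A_\alpha$ with constant $1$ such that, for $H=u\star\cdot$, every matrix within $\eta$ of $\Theta$ has at least $cNL$ non-zero coefficients.
\end{enumerate}
\end{theorem}

For such wavelets, the exponent $p$ is therefore the best possible, and the logarithm is necessary for multipliers that are merely bounded. We do not claim that the factor $m$ in the running times is optimal.

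\section{Proof of the main results}

The proof of Theorem \ref{thm:main} has three ingredients:
\begin{itemize}
\item the generators $t_j^{e,e'}$ decay like $|l|^{-d-\alpha}$;
\item sparsification then perturbs $U$ by $O(R^{-\alpha-d/2})$, whatever the number of scales;
\item $\wt U$ can be applied quickly to a localized signal.
\end{itemize}
In Sections \ref{sec:T}--\ref{sec:holder} we assume $\alpha<M$, and $U$ denotes the convolution with a kernel $u\in\mathcal A_\alpha$ of constant $C$. Theorem \ref{thm:lower} is proved in Section \ref{sec:lower} and Theorem \ref{thm:det} in Appendix \ref{sec:det}.

\subsection{Structure of \texorpdfstring{$T_j^{e,e'}$}{T}}\label{sec:T}

Inequality \eqref{eq:class} does not bound $t_j^{e,0}$ directly, since a scaling function involves wavelets of all the coarser scales. We use translation invariance to work with a bounded number of scales at a time.

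For a Laurent polynomial $F$, let $F^{(j)}=\sum_nF[n]\psi^0_{j,n}$. For $e\neq0$ and $1\leq a\leq j$ we have $\psi^e_{j-a,0}=(G_a^e)^{(j)}$, where the \emph{wavelet symbols} are defined by
\[
G^e_1=G^e,\qquad G^e_{a+1}(z)=G^0(z)\,G^e_a(z^2).
\]
In the ring of real Laurent polynomials, let $\mathcal I$ be the ideal generated by the $1-z_i$. It consists of the polynomials that vanish at $\one=(1,\dots,1)$. Let $\mathcal W$ be the ideal generated by the $(1-z_i)^M$.

\begin{lemma}\label{lem:ideal}
The wavelet symbols generate $\mathcal W$. Moreover, for each $F\in\mathcal W$ there are Laurent polynomials $F_e$, with $F_0\in\mathcal W$, such that $F^{(j)}=\sum_e\sum_nF_e[n]\psi^e_{j-1,n}$ for all $j\geq1$.
\end{lemma}
\begin{proof}
Every wavelet symbol lies in $\mathcal W$. Let $z\in(\mathbb C\setminus\{0\})^d$ be a common zero of these symbols. We claim that $z=\one$.

By \eqref{eq:qmf}, $h$ and $g$ have no common zero. The equations $G^e(z)=0$, $e\ne0$, therefore force $g(z_i)=0$ for every $i$, and so $G^0(z)\neq0$. The recursion then shows that $z^2$ is a common zero too. Hence $g(z_i^{2^a})=0$ for all $a\geq0$. As $g$ has finitely many zeros, $|z_i|=1$, and \eqref{eq:qmf} gives $|h_a(z_i)|=2^{a/2}$. On the other hand, the Cauchy--Schwarz inequality and Lemma \ref{lem:reg} give $|(1-z_i)h_a(z_i)|\lesssim2^{a/2-\sigma a}$. Thus $z_i=1$.

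The polynomial $\Pi=\prod_ih(z_i)g(z_i)(1-z_i)^{-M}$ does not vanish at $\one$. By Hilbert's Nullstellensatz, $1$ is a finite combination of $\Pi$ and of wavelet symbols, with Laurent polynomial coefficients. These can be made real by taking real parts. Multiply this identity by $(1-z_i)^M$. Since $(1-z_i)^M\Pi$ is a multiple of the wavelet symbol $g(z_i)\prod_{k\neq i}h(z_k)$, the first statement follows.

One step of the wavelet transform gives $F_e[n]=(F\check G^e)[2n]$. If $(1-z_i)^M$ divides $F$, then $(1-z_i^2)^M$ divides $F\check G^0$, so $(1-z_i)^M$ divides $F_0$. The second statement follows by linearity.
\end{proof}

\begin{lemma}\label{lem:decay}
For $(e,e')\neq(0,0)$, we have $|t_j^{e,e'}[l]|\lesssim C(1+|l|)^{-d-\alpha}$. All these generators can be computed from $u$ in $O(N)$ operations.
\end{lemma}
\begin{proof}
Let $\rho_j[l]=\langle U\psi^0_{j,0},\psi^0_{j,l}\rangle$. Then $\rho_J=u$ and
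\begin{equation}\label{eq:rec}
\rho_j[l]=(G^0\check G^0\star\rho_{j+1})[2l],\qquad t_j^{e,e'}[l]=(G^{e'}\check G^e\star\rho_{j+1})[2l].
\end{equation}
Scale $j$ costs $O(2^{dj})$ operations, which proves the second claim.

Let $\mathcal D$ be the set of Laurent polynomials $F$ such that
\[
|(F\star\rho_j)[l]|\leq c_F\,C(1+|l|)^{-d-\alpha},
\]
with $c_F$ independent of $J$, $u$, $C$, $j$ and $l$. This set is an ideal. Since $G^{e'}\check G^e\in\mathcal I^M$, it suffices to prove $\mathcal I^M\subset\mathcal D$.

\emph{Step 1: $\mathcal I^{2dM}\subset\mathcal D$.} Fix a wavelet symbol $G_a^e$ and $F\in\mathcal W$. We show that $G_a^e\check F\in\mathcal D$, with constants that may depend on $a$ and $F$.

For bounded $j$, the vector $\psi^0_{j,l}$ is a combination of boundedly many basis elements. Then $|\rho_j|\lesssim C$ and $|l|\lesssim1$, so the estimate holds. For larger $j$,
\[
(G^e_a\check F\star\rho_j)[l]=\langle U\psi^e_{j-a,0},(z^lF)^{(j)}\rangle.
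\]
Write $l=2^al'+l''$ with $l''\in[0,2^a)^d$. Apply the second part of Lemma \ref{lem:ideal} $a$ times to $z^{l''}F$. This expresses $(z^{l''}F)^{(j)}$ as a combination of wavelets plus a term $(F')^{(j-a)}$ with $F'\in\mathcal W$. By the first part of that lemma, $F'$ is a combination of translated wavelet symbols. These expansions do not depend on $j$, and $l''$ takes finitely many values. Hence $(z^lF)^{(j)}$ is a combination, with bounded coefficients, of boundedly many signals
\[
\tau_{2^{J-j+a}(l'+n)}\psi_\mu,\qquad |n|\lesssim1,\quad 0\leq j-|\mu|\lesssim1,\quad|x_\mu|\lesssim2^{-j},
\]
where $\psi_\mu$ belongs to the basis. As $U$ commutes with translations, each of them contributes $\langle U\psi^e_{j-a,-l'-n},\psi_\mu\rangle$. By \eqref{eq:class}, this is $O(C(1+|l|)^{-d-\alpha})$.

The ideal $\mathcal W$ is stable under $F\mapsto\check F$, so Lemma \ref{lem:ideal} yields $\mathcal W^2\subset\mathcal D$. Finally, every generator of $\mathcal I^{2dM}$ is divisible by some $(1-z_i)^{2M}$.

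\emph{Step 2: if $k>\alpha$ and $\mathcal I^{k+1}\subset\mathcal D$, then $\mathcal I^k\subset\mathcal D$.} This is a discrete form of the argument behind Marchaud's inequality. Let $\gamma$ be a multi-index of total degree $k$, and put $\pi_j=(1-z)^\gamma\star\rho_j$. By \eqref{eq:rec},
\[
\pi_j[l]=(F\star\pi_{j+1})[2l],\qquad F=(1+z)^\gamma G^0\check G^0,\qquad F(\one)=2^{k+d}.
\]
For $n\in\{0,1\}^d$, the polynomial $(F-2^{k+d}z^{-n})(1-z)^\gamma$ lies in $\mathcal I^{k+1}$. Therefore
\[
\pi_{j+1}[2l+n]=2^{-k-d}\pi_j[l]+O\big(C(1+|l|)^{-d-\alpha}\big).
\]
Put $\kappa_j=\max_l(1+|l|)^{d+\alpha}|\pi_j[l]|$. Since $1+|2l+n|\leq2(1+|l|)$, we obtain $\kappa_{j+1}\leq2^{\alpha-k}\kappa_j+O(C)$. Also $\kappa_0=0$, because $\T_0$ is a single point. Hence $\kappa_j\lesssim C$.

We conclude by applying Step 2 with $k=2dM-1,\dots,M$.
\end{proof}

\subsection{Structure of \texorpdfstring{$\wt T$}{the sparsified matrices}}

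We first show that one draw serves all bounded generators. Fix $(R,s)$. Let $\xi[x,y]\in\{0,1,2\}$ be the number of times that $y$ was drawn for the row $x$, and put $\xi(A,B)=\sum_{A\times B}\xi[x,y]$. Every row of $\xi$ sums to $2\cdot3^dD$.

\begin{lemma}\label{lem:table}
With probability at least $1-n^{-4}$, every column of $\xi$ sums to $O(D)$ and
\[
\sup_{\|t\|_\infty\leq1}\|\Gamma_t-\wt\Gamma_t\|\lesssim q\sqrt D\log(2q).
\]
\end{lemma}
\begin{proof}
We follow the scheme of \cite{FKS,FO}. Let $n'=\#Y=3^dn$.

\emph{Step 1: discrepancy.} The variable $\xi(A,B)$ is a sum of independent indicators, and its mean is $2\,\#A\,\#B/q$. Chernoff's bound gives
\[
\mathbb P\big(\xi(A,B)\geq4\,\#A\,\#B/q+\varrho\big)\leq\exp(-\varrho).
\]
For $1\leq k\leq n'$, there are at most $(3n'/k)^{2k}$ pairs with $\#A,\#B\leq k$, and $k\log(3n'/k)\geq\log(3n')$. Take $\varrho=Kk\log(3n'/k)$ for these pairs, and $\varrho=K\log(3n')$ for the pairs $(X,\{y\})$. By \eqref{eq:D}, $\log(3n')\lesssim D$. For a large constant $K$, a union bound shows that with probability at least $1-n^{-4}/2$,
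\begin{equation}\label{eq:disc}
\xi(X,\{y\})\lesssim D,\qquad \xi(A,B)\lesssim\frac{\#A\,\#B}q+k\log\frac{3n'}k
\end{equation}
for all $y$, all $k$ and all $\#A,\#B\leq k$.

\emph{Step 2: light pairs.} The norm to be bounded is convex in $t$, so we may restrict $t$ to at most $2^{2^dn}$ sign sequences. Up to a factor $2$, it suffices to bound $|\langle f',(\Gamma_t-\wt\Gamma_t)f\rangle|$ for $f'$ and $f$ in $1/4$-nets of the unit spheres, of sizes at most $9^n$ and $9^{n'}$.

Let $\theta=\sqrt D/n$. Call $(x,y)$ \emph{light} if $|f'(x)f(y)|\leq\theta$, and \emph{heavy} otherwise. By \eqref{eq:sample}, $\E\wt\Gamma_t=\Gamma_t$ and $|\wt\Gamma_t[x,y]|\leq2q\,\xi[x,y]$. The variables
\[
\zeta_{xZ}=\sum_{y\in Z,\ (x,y)\text{ light}}f'(x)\wt\Gamma_t[x,y]f(y)
\]
are independent and bounded by $4q\theta$. Since $\sum_{y\in Z}\xi[x,y]=2$ and $\E\xi[x,y]=2/q$, the Cauchy--Schwarz inequality gives $\sum\E\zeta_{xZ}^2\leq16q$. By Bernstein's inequality,
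\[
\mathbb P\Big(\Big|\sum(\zeta_{xZ}-\E\zeta_{xZ})\Big|>Kq\sqrt D\Big)\leq2\exp\Big(-\frac{K^2n}{32+6K}\Big).
\]
There are $\exp(O(n))$ triples $(t,f',f)$. For a large constant $K$, with probability at least $1-n^{-4}/2$, the light pairs contribute at most $Kq\sqrt D$ for all of them.

\emph{Step 3: heavy pairs.} Their contribution to $\langle f',\Gamma_tf\rangle$ is at most $\sum f'(x)^2f(y)^2/\theta=q\sqrt D$. It remains to deduce from \eqref{eq:disc} that
\begin{equation}\label{eq:heavy}
\sum_{(x,y)\text{ heavy}}\xi[x,y]\,|f'(x)f(y)|\lesssim\sqrt D\log(2q).
\end{equation}
Sort the entries of $|f'|$ in decreasing order. Let $A_i$ be the set of points with rank in $[2^i,2^{i+1})$, and let $2^{-i/2}a_i$ be the maximum of $|f'|$ on $A_i$. Define $B_j$ and $b_j$ from $f$ in the same way. By monotonicity, $\sum a_i^2\leq2$ and $\sum b_j^2\leq2$. The bounds on the row and column sums, together with \eqref{eq:disc}, give
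\[
\xi(A_i,B_j)\lesssim\frac{2^{i+j}}q+2^{(i+j)/2}\Delta_{|i-j|},\qquad\Delta_k=\min\Big(D2^{-k/2},\,2^{k/2}\log\frac{3n'}{2^k}\Big).
\]
Only the blocks with $2^{-(i+j)/2}a_ib_j>\theta$ contain heavy pairs. Up to a constant, the left side of \eqref{eq:heavy} is thus at most
\[
\frac1{q\theta}\sum_{i,j}a_i^2b_j^2+\sum_{i,j}a_ib_j\Delta_{|i-j|}\lesssim\sqrt D+\sum_{1\leq2^k\leq n'}\Delta_k.
\]
Use the first term of the minimum when $2^k>D$ and the second one otherwise. The last sum is then $O(\sqrt D\log(3n'/D))=O(\sqrt D\log(2q))$.
\end{proof}

Shells exist only for $R\geq2$. Summed over all $(R,s)$, the failure probabilities are at most $\sum_{i,s\geq1}2^{-4(i+s)}<0.01$. \emph{From now on, we assume that the conclusion of Lemma \ref{lem:table} holds for all $(R,s)$.}

Fix $0<\kappa\leq\min(1,\alpha/4)$. For $f$ on $\T_j$, let $\nabla f$ be the periodic discrete gradient, and put $[f]=\|f\|^{1-\kappa}\|\nabla f\|^\kappa$. Note that $[f]\lesssim\|f\|$.

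\begin{lemma}\label{lem:sparse}
If the generator $t$ of $T$ satisfies $|t[l]|\leq(1+|l|)^{-d-\alpha}$, then
\[
\|(T-\wt T)f\|\lesssim R^{-\alpha-d/2}[f].
\]
Shell $s$ contributes $O(D_s)$ entries to each row and column of $\wt T$. Their positions do not depend on $t$ and lie within $2^{s+1}R$ of the diagonal. In total, $\wt T$ has $O(R^d)$ entries per row and column, and it can be built in $O(2^{dj}R^d)$ operations.
\end{lemma}
\begin{proof}
The sets $x_0+Y$ cover $\T_j$ exactly $3^d$ times. The counts therefore follow from Lemma \ref{lem:table} and \eqref{eq:D}. Each cell sum in \eqref{eq:sample} costs $O(1)$ once the cumulative sums of the shell have been computed, which gives the running time.

By the same covering property, the error on shell $s$ has norm $O(r^{-d-\alpha}q\sqrt D\log(2q))$. This error annihilates the function $\bar f$ obtained by averaging $f$ on each cell. The discrete Poincar\'e inequality gives $\|f-\bar f\|\lesssim\min(\|f\|,w\|\nabla f\|)\leq w^\kappa[f]$. Up to a constant, shell $s$ thus contributes at most
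\[
r^{-\alpha}D^{-1/2}\log(2q)\,w^\kappa[f]\lesssim R^{-\alpha-d/2}\,s\,2^{-s(\alpha-\epsilon d/2-(1+\epsilon)\kappa)}[f].
\]
This is summable in $s$, because $\epsilon d/2\leq\alpha/4$ and $(1+\epsilon)\kappa\leq\alpha/2$.

The tail contributes $\sum_{|l|\geq2^{s_*}R}t[l](\tau_lf-f)$, and $\|\tau_lf-f\|\lesssim|l|^\kappa[f]$. Its norm is at most a constant times
\[
(2^{s_*}R)^{\kappa-\alpha}[f]\leq2^{-s_*\alpha/2}[f]\lesssim R^{-\alpha/(4\epsilon)}[f]=R^{-\alpha-d/2}[f].\qedhere
\]
\end{proof}

\subsection{Accumulation over the scales}

\begin{lemma}\label{lem:error}
Let $E_j=U^{(j)}-\wt U^{(j)}$ and $\nu=\kappa\sigma$. For $0\leq i\leq j+1$,
\begin{equation}\label{eq:ao}
\|E_jP_i\|+\|P_iE_j\|\lesssim CR^{-\alpha-d/2}\,2^{-\nu(j-i)}.
\end{equation}
The operator $U^{(j)}$ itself satisfies this bound with $R=1$. Moreover, $\|U-\wt U\|\lesssim CR^{-\alpha-d/2}$.
\end{lemma}
\begin{proof}
For $i=j+1$, apply Lemmas \ref{lem:decay} and \ref{lem:sparse}. For $i\leq j$, only the terms with $e'=0$ survive in $E_jP_i$. The columns of $W_j^{0*}W_i^0$ are periodized translates of $\prod_kh_{j-i}(z_k)$, and they have bounded overlap. By Lemma \ref{lem:reg},
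\[
\|\nabla W_j^{0*}P_if\|\lesssim2^{-\sigma(j-i)}\|f\|,\qquad\text{hence}\qquad[W_j^{0*}P_if]\lesssim2^{-\nu(j-i)}\|f\|.
\]
Lemma \ref{lem:sparse} now bounds $E_jP_i$. In $P_iE_j$, only the terms with $e=0$ survive. These were sparsified after transposition, so the same argument applies to the adjoint.

For $R=1$, we have $\wt T=(\sum_lt[l])\,\mathrm{Id}$, and this sum is $O(C)$. It vanishes if $e=0$ or $e'=0$, since $\sum_l\psi^0_{j,l}$ is constant and both $U$ and $U^*$ map constants to constants. Thus $\wt U^{(j)}=Q_j\wt U^{(j)}Q_j$ has norm $O(C)$, which proves the second claim.

Finally, $U-\wt U=\sum_{a,b\geq0}\sum_jQ_{j-a}E_jQ_{j-b}$. For fixed $(a,b)$, the terms of the inner sum act on mutually orthogonal subspaces and have mutually orthogonal ranges. The norm of this sum is therefore the largest norm of a term. By \eqref{eq:ao}, it is $O(CR^{-\alpha-d/2}2^{-\nu\max(a,b)})$, which is summable in $(a,b)$.
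\end{proof}

\subsection{Products with localized signals}

\begin{lemma}\label{lem:apply}
Let $R=2^{j_0}$ and $j_0\leq i\leq J$. If $f$ is supported in a cube of side $O(2^{J-i})$, then $\Psi^*\wt Uf$ can be computed in
\[
O\big(R^d(2^{d(J-i)}+J-j_0)\big)
\]
operations. Its support lies in a set whose size obeys the same bound, and which depends only on the cube and on the sparsity patterns of the $\wt T_j^{e,e'}$.
\end{lemma}
\begin{proof}
We use work arrays of total size $O(N)$, allocated once, and we visit and reset only the entries that are touched. Let $x_0$ be the center of the cube and $n_j=1+2^{d(j-i)}$. For $\varrho\geq1$, write $K_j(\varrho)$ for a ball of $\T_j$ with center $2^{j-J}x_0$ and radius $O(2^{j-i}+\varrho)$. It has $O(\min(n_j\varrho^d,2^{dj}))$ points. The computation makes three passes.

\emph{Pass 1.} The cascade algorithm computes all the $c_j^e=W_j^{e*}f$. They are supported in $K_j(1)$, and scale $j$ costs $O(n_j)$.

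\emph{Pass 2.} We compute $b_j^e=\sum_{e'}\wt T_j^{e,e'}c_j^{e'}$, with $\wt T_j^{0,0}=0$. The near field and the diagonal cost $O(n_j\min(R^d,2^{dj}))$ and create entries in $K_j(R)$. Shell $s$ is present only if $j>j_0$. It costs $O(n_jD_s)$ and creates at most that many entries, all in $K_j(2^sR)$.

\emph{Pass 3.} We convert $\sum_{j,e}W_j^eb_j^e$ to the wavelet basis. Set $y_J=0$ and
\[
y_j=b_j^0+W_j^{0*}W_{j+1}^0y_{j+1},\qquad j=J-1,\dots,0.
\]
For $e\neq0$, the sub-band $(j,e)$ of the result is $b_j^e+W_j^{e*}W_{j+1}^0y_{j+1}$. The coefficient of $\psi^0_{0,0}$ is $y_0+c_0^0\sum_xu(x)$, which accounts for $P_0UP_0$. The cost of this pass is proportional to the number of entries touched.

An entry created at position $x$ and scale $j$ influences, at each scale $j'<j$, only the $O(1)$ positions near $2^{j'-j}x$. If it comes from the near field, all these positions lie in $K_{j'}(R)$. If it comes from shell $s$, this is true for $j'\leq j-s$, so the entry accounts for only $O(s)$ positions outside these balls. Since $\sum_ssD_s\lesssim R^d$ by \eqref{eq:D}, and $n_j\leq2$ for $j\leq j_0$, the total cost is of order at most
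\[
\sum_{j\leq j_0}2^{dj}+R^d\sum_{j>j_0}n_j\lesssim R^d(2^{d(J-i)}+J-j_0).
\]
The positions counted above depend only on the cube and on the patterns.
\end{proof}

\subsection{Gathering everything}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $R=2^J$, all shells and tails are empty, and $\wt\Theta=\Theta$. Otherwise, Lemma \ref{lem:error} gives
\[
\|\Theta-\wt\Theta\|\leq\sum_k\|U_k-\wt U_k\|\,\|v_k\|_\infty\lesssim SR^{-\alpha-d/2}\leq\eta/c_0.
\]
The error is thus at most $\eta$ when $c_0$ is large enough.

In both cases, $R^d\asymp L$ and $1+J-j_0\asymp\log(2N/L)$. By Lemmas \ref{lem:decay} and \ref{lem:sparse}, the first loop costs $O(mNR^d)$. This includes drawing the table, since only the shells with $n\leq N$ are used. By Lemma \ref{lem:apply}, the second loop costs $O(m)$ times
\[
\sum_{i=j_0}^J2^{di}R^d\big(2^{d(J-i)}+J-j_0\big)\lesssim NR^d(1+J-j_0).
\]
The patterns do not depend on $k$, so this sum also bounds the number of coefficients produced. The last step acts on an $N\times R^d$ block, and adds $O(NR^d)$ operations and coefficients.
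\end{proof}

\subsection{H\"older multipliers}\label{sec:holder}

For regular multipliers, the interactions between distant scales are small. We can therefore compute them with a smaller radius.

\begin{lemma}\label{lem:comm}
Let $V=\operatorname{diag}(v)$. Suppose that $E=P_{j+1}EP_{j+1}$, and that $\|EP_i\|+\|P_iE\|\leq\delta2^{-\nu(j-i)}$ for $0\leq i\leq j+1$. Then, with $c=\min(\nu,\beta)/2$,
\[
\|Q_{j-a}EVQ_{j+b}\|\lesssim\delta\|v\|_{C^\beta}\,2^{-c\max(a,|b|)},\qquad a\geq0,\ b\in\Z.
\]
\end{lemma}
\begin{proof}
Let $\Delta=\operatorname{diag}(v(2^{J-i}l))_{l\in\T_i}$. The columns of $VW_i^0-W_i^0\Delta$ have bounded overlap and norm $O(2^{-\beta i}\|v\|_{C^\beta})$. Hence $VP_i$ is within this distance of the symmetric matrix $W_i^0\Delta W_i^{0*}$, and so is its transpose. This gives
\begin{equation}\label{eq:comm}
\|VP_i-P_iV\|\lesssim2^{-\beta i}\|v\|_{C^\beta}.
\end{equation}
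We may assume that $Q_{j-a}$ and $Q_{j+b}$ are non-zero. The decay in $a$ follows from the hypothesis with $i=j-a+1$.

If $b\geq1$, then $EVQ_{j+b}=E(P_{j+b}V-VP_{j+b})Q_{j+b}$, and \eqref{eq:comm} applies.

If $b\leq-1$, let $i=j+1-\lceil|b|/2\rceil$. Then $j+b<i\leq j$, and $i\geq\lfloor|b|/2\rfloor$ because $j+b\geq-1$. We have
\[
EVQ_{j+b}=EP_iVQ_{j+b}+E(VP_i-P_iV)Q_{j+b}.
\]
The hypothesis bounds the first term, and \eqref{eq:comm} bounds the second one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:holder}]
Choose $R$ as in Algorithm \ref{alg}, with $S_\beta$ in place of $S$ and with $c_0$ depending also on $\beta$. If $R=2^J$, that algorithm computes $\Theta$ exactly in $O(mN^2)=O(mNL_\beta)$ operations. Otherwise, we start from
\[
H=\sum_kP_0U_kP_0V_k+\sum_k\sum_{a\geq0,\,b\in\Z}\ \sum_jQ_{j-a}U_k^{(j)}V_kQ_{j+b}.
\]
The first sum occupies a single row of the wavelet matrix, which we compute exactly in $O(mN)$ operations. In the second sum, put $\ell=1+a+|b|$. Each value of $\ell$ corresponds to at most $2\ell$ pairs $(a,b)$. We discard the terms with $\ell^4>R$. In the others, we sparsify $U_k^{(j)}$ at radius $R_\ell$, the largest power of two not exceeding $R/\ell^4$.

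\emph{Accuracy.} For fixed $(k,a,b)$, the norm of the sum of the errors over $j$ is the largest norm of a term, by orthogonality. Lemmas \ref{lem:error} and \ref{lem:comm} apply both to the sparsified and to the discarded terms. They bound the total error by a constant times
\[
S_\beta\sum_{\ell\geq1}\ell\,(\ell^4/R)^{\alpha+d/2}\,2^{-c\ell/2}\lesssim S_\beta R^{-\alpha-d/2}.
\]
The error is at most $\eta$ for $c_0$ large enough.

\emph{Cost.} Fix $k$. The matrices $B_i=W_i^{0*}V_kW_i^0$ have bandwidth $O(1)$. Each is obtained from $B_{i+1}$ by filtering its rows and columns, so together they cost $O(N)$. For $i\leq i'$, the matrix $W_i^{e*}V_kW_{i'}^{e'}$ has $O(1)$ entries per column. We obtain it from $B_{i'+1}$ by one filtering step on the right and $i'-i+1$ steps on the left, in $O((i'-i+1)2^{di'})$ operations. The case $i>i'$ follows by transposition, and the same facts hold with the identity in place of $V_k$.

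In the wavelet basis, the term $(j,a,b)$ consists of $O(1)$ products
\[
\big(W_{j-a}^{e_1*}W_j^{e}\big)\ \wt T_j^{e,e'}\ \big(W_j^{e'*}V_kW_{j+b}^{e_2}\big),
\]
where the scale $-1$ stands for $W_0^0$. The right factor has $O(2^{d\max(j,j+b)})$ entries. The middle factor has $O(R_\ell^d)$ entries per column, and the left factor has $O(1)$. Forming the factors and listing all the elementary products thus costs $O((\ell+R_\ell^d)2^{d\max(j,j+b)})$. Since $\max(j,j+b)<J$, the sum over $j$ is $O((\ell+R_\ell^d)N)$. The total for one value of $k$ is of order
\[
N\sum_{\ell\leq R^{1/4}}\ell\,(\ell+R^d\ell^{-4})\lesssim NR^d\asymp NL_\beta.
\]
The listed positions do not depend on $k$, and a radix sort merges the repeated ones in linear time.
\end{proof}

\subsection{Lower bounds}\label{sec:lower}

We now work under the hypotheses of Theorem \ref{thm:lower}. We may assume that $\bar\alpha<M$ and that $\bar\alpha$ is not an integer. Let $\chi_\lambda=2^{-d(J-|\lambda|)/2}\psi_\lambda$. For $R=2^{j_0}$ with $0\leq j_0<J$, and for signs $\omega_{i,n}$, define
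\begin{equation}\label{eq:hard}
u=R^{-d-\alpha}\sum_{i=j_0}^{J-1}\ \sum_{n\in[0,R)^d}\omega_{i,n}\,\chi_{(i,\one,n)}.
\end{equation}

\begin{lemma}\label{lem:hard}
For every choice of signs, $u$ belongs to $\mathcal A_\alpha$ with a constant $c_1$ that is independent of $N$, $R$ and the signs.
\end{lemma}
\begin{proof}
Let $\psi^e$ denote the tensor-product mother functions on $\R^d$. Before periodization,
\begin{equation}\label{eq:profile}
\chi_{(j,e,l)}(x)=2^{-d(J-j)}\Phi(2^{j-J}x-l),\qquad\Phi(x)=\int\psi^e(x+2^{j-J}y)\,\psi^0(y)\,dy.
\end{equation}
The functions $\Phi$ have uniformly bounded supports and $C^{\bar\alpha}$ norms. In particular, $\|\chi_\lambda\|_1\lesssim1$. For $e\neq0$, the sequence \eqref{eq:profile} annihilates the polynomials of degree less than $M$. Taylor's formula therefore gives, for basis elements with $|\lambda|\leq|\mu|$,
\[
\|\chi_\lambda\star\chi_\mu\|_\infty\lesssim2^{-d(J-|\lambda|)}2^{-\bar\alpha(|\mu|-|\lambda|)}.
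\]
The same holds if either factor is reflected. Periodization only changes the constant.

Let $\lambda,\mu$ have scales $j\leq j'$, in either order, and put $i_*=\min(i,j)$. In a convolution of three factors, apply the last estimate to the coarsest and the finest, and the $\ell^1$ bound to the remaining one. This gives
\[
|\langle\chi_{(i,\one,n)}\star\psi_\lambda,\psi_\mu\rangle|\lesssim2^{-d(j'-j)/2}\,2^{-d(j-i_*)}\,2^{-\bar\alpha(\max(i,j')-i_*)}.
\]
The left side vanishes unless $|x_\mu-x_\lambda-2^{-i}n|\lesssim2^{-i_*}$. In particular, scale $i$ contributes only if $\vartheta=\vartheta(\lambda,\mu)\lesssim\max(1,R2^{j-i})$.

If $i\leq j$, then $O(1)$ values of $n$ contribute. Their total is of order at most
\[
2^{-(d/2+\bar\alpha)(j'-j)}(R2^{j-i})^{-d-\alpha}2^{-(\bar\alpha-\alpha)(j-i)}\lesssim2^{-(d/2+\alpha)(j'-j)}\vartheta^{-d-\alpha}2^{-(\bar\alpha-\alpha)(j-i)}.
\]
If $i>j$, then $O(\min(R,2^{i-j})^d)$ values of $n$ contribute, and
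\[
R^{-d-\alpha}\min(R,2^{i-j})^d\leq\max(1,R2^{j-i})^{-d-\alpha}\lesssim\vartheta^{-d-\alpha}.
\]
Their total is of order at most $2^{-d(j'-j)/2}\vartheta^{-d-\alpha}2^{-\bar\alpha(\max(i,j')-j)}$. We sum over $i$ and use $(1+j'-j)2^{-\bar\alpha(j'-j)}\lesssim2^{-\alpha(j'-j)}$ to obtain \eqref{eq:class}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take independent uniform signs $\omega_{i,n}$ and $v(x)$. Let $\Theta$ be the wavelet matrix of $u\star(v\odot\cdot)$, with $u$ given by \eqref{eq:hard}. Its entries
\[
\Theta[\lambda,\mu]=\sum_xv(x)\psi_\mu(x)\langle\tau_xu,\psi_\lambda\rangle
\]
are bilinear in $v$ and $\omega$. Consider a row $\lambda=(j,\one,l)$ with $j_0\leq j<J$, and put $\delta_j=R^{-2d-2\alpha}2^{-d(J-j)}$. Keeping only the terms with $i=j$, we get
\[
\E\,\Theta[\lambda,\mu]^2\geq\delta_j\sum_x\psi_\mu(x)^2\sum_{n\in[0,R)^d}\langle\tau_x\psi^\one_{j,n},\psi^\one_{j,l}\rangle^2.
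\]
The functions $\Phi$ in \eqref{eq:profile} are equicontinuous. Hence there is a constant $0<c<1/2$ such that the inner product is at least $1/2$ whenever $|x-2^{J-j}(l-n)|\leq c2^{J-j}$. As $n$ varies, these cubes are disjoint and contain $\gtrsim R^d2^{d(J-j)}$ points $x$.

Since $g(1)=0$ and $|g(-1)|=\sqrt2$, we have
\begin{equation}\label{eq:alt}
\sum_{l'}\psi^\one_{J-1,l'}(x)=\pm2^{-d/2}(-1)^{x_1+\dots+x_d}.
\end{equation}
This sum has $O(1)$ non-zero terms. So for every $x$ there is a $\mu$ of scale $J-1$ with $|\psi_\mu(x)|\gtrsim1$, and each $\mu$ serves $O(1)$ points. Row $\lambda$ therefore has $\gtrsim R^d2^{d(J-j)}$ entries with $\E\,\Theta[\lambda,\mu]^2\gtrsim\delta_j$.

A linear or bilinear form $\zeta$ in independent signs satisfies $\E\zeta^4\leq9(\E\zeta^2)^2$, by the inequalities of Khintchine and Minkowski. The Paley--Zygmund inequality gives $\mathbb P(\zeta^2\geq\E\zeta^2/2)\geq1/36$. Call an entry in one of the above rows \emph{large} if its square is at least $c_2\delta_j$, where $c_2>0$ is a small constant. There are $2^{dj}$ such rows at scale $j$, so the expected number of large entries is at least $c_3NR^d(J-j_0)$, with $c_3>0$. Fix signs for which this number is reached.

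The operator with kernel $u/c_1$ has matrix $\Theta/c_1$. Suppose that $\|\Theta/c_1-\wt\Theta\|\leq\eta$. Each row of the difference has norm at most $\eta$, so $\wt\Theta$ vanishes at no more than $c_1^2\eta^2/(c_2\delta_j)$ large entries in a row of scale $j$. The number of non-zero coefficients of $\wt\Theta$ is thus at least
\[
NR^d(J-j_0)\Big(c_3-\frac{c_1^2}{c_2}\,\eta^2R^{d+2\alpha}\Big).
\]
Choose for $R$ the largest power of two not exceeding $2^{J-1}$ for which the last factor is at least $c_3/2$. It exists when $\eta\leq\eta_0$, for a small constant $\eta_0$. Then $R^d\asymp L$ and $J-j_0\asymp\log(2N/L)$, which proves the first statement.

For the second statement, take $v=1$ and use only the rows $\lambda=(J-1,\one,l)$. For $\mu=(J-1,\one,l')$,
\[
\E\,\Theta[\lambda,\mu]^2\geq\delta_{J-1}\sum_{n\in[0,R)^d}\langle\psi^\one_{J-1,n}\star\psi^\one_{J-1,l'},\psi^\one_{J-1,l}\rangle^2.
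\]
For fixed $n$ and $l$, these inner products vanish unless $|l'+n-l|\lesssim1$. By \eqref{eq:alt}, their sum over $l'$ is $\pm2^{d/2}$. Each row therefore has $\gtrsim R^d$ entries with $\E\,\Theta[\lambda,\mu]^2\gtrsim\delta_{J-1}$. The same counting argument, applied to this single scale, gives $\gtrsim NL$ non-zero coefficients.
\end{proof}

\appendix
\section{Deterministic algorithms}\label{sec:det}

We replace the table by a greedy selection, as in constructive sparse trigonometric approximation \cite{Tem}. The selection uses multiplicative weights \cite{AHK}. We keep the parameters $r$, $n$ and $D$ of a shell.

\begin{lemma}\label{lem:greedy}
Let $t_1,\dots,t_m$ be bounded by $1$ and supported in $A=\{|l|<r\}$. In $O(mDn\log n)$ operations, one can find deterministically sequences $\wt t_k$, supported in a common subset of $A$ of size at most $D+1$, such that on every $\T_j$
\[
\|(t_k-\wt t_k)\star f\|\lesssim nD^{-1/2}\log(2mn)\,r^\kappa[f].
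\]
\end{lemma}
\begin{proof}
Consider the uniform grid of frequencies $\omega\in[0,2\pi)^d$ with $8r$ points per axis. For $l\in A$, let $\varphi_l$ be the vector of the $K=4m(8r)^d$ numbers
\[
\pm t_k[l]\big(\cos(l\cdot\omega)-1\big),\qquad\pm t_k[l]\sin(l\cdot\omega).
\]
Let $\bar\varphi$ be the mean of these vectors, so that $\|\varphi_l-\bar\varphi\|_\infty\leq4$. Set $\theta=1/(8\sqrt D)$ and start from the weights $\pi=(1,\dots,1)\in\R^K$. For $i=1,\dots,D$, choose $l_i$ minimizing $\langle\pi,\varphi_l\rangle$, and replace $\pi$ by $\pi\odot(1+\theta(\varphi_{l_i}-\bar\varphi))$. Each step takes $O(m)$ fast Fourier transforms of size $O(n)$.

Since $\langle\pi,\varphi_{l_i}-\bar\varphi\rangle\leq0$, the sum of the weights never increases. The weights are positive, so each remains at most $K$. Let $y=\sum_i(\varphi_{l_i}-\bar\varphi)$. The inequality $\log(1+x)\geq x-x^2$ for $|x|\leq1/2$ gives $\theta y-16\theta^2D\leq\log K$ in every coordinate. As both signs are present, $\|y\|_\infty\lesssim\sqrt D\log(2mn)$.

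Define
\[
\wt t_k(z)=\sum_lt_k[l]+\frac{\#A}D\sum_{i=1}^Dt_k[l_i]\,(z^{l_i}-1).
\]
On the grid, the Fourier transform of $t_k-\wt t_k$ is $O(\delta)$, where $\delta=nD^{-1/2}\log(2mn)$. It is a trigonometric polynomial of degree less than $r$ in each variable. Bernstein's inequality for derivatives, applied one variable at a time, shows that it is $O(\delta)$ everywhere and that its gradient is $O(r\delta)$. It vanishes at $0$, so it is $O(\delta(r|\omega|)^\kappa)$ on $[-\pi,\pi]^d$. Plancherel's identity and H\"older's inequality conclude the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:det}]
Choose $0<\alpha'<\alpha$ and $0<\kappa\leq\min(1,\alpha'/4)$ such that $\gamma=\alpha'+d/2-2\kappa$ satisfies $d/\gamma<p'$. The kernels belong to $\mathcal A_{\alpha'}$ with the same constants, and $\alpha'<M$. We use the construction of Section \ref{sec:algo} with $\alpha'$ in place of $\alpha$. For each $(j,e,e',s)$, we treat the $m$ shells jointly by Lemma \ref{lem:greedy}, after normalizing each of them in sup norm.

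The sparsity statements of Lemma \ref{lem:sparse} remain valid, with positions that are common to all $k$. Moreover, $r\leq Rw$ and $\log(2mn)\lesssim R^\kappa\log(2m)$. The error bounds of Lemmas \ref{lem:sparse} and \ref{lem:error} therefore hold with $R^{-\gamma}\log(2m)$ in place of $R^{-\alpha-d/2}$.

The proofs of Theorems \ref{thm:main} and \ref{thm:holder} now apply when $R$ is the least power of two with $R^\gamma\geq c_0S\log_2(2m)/\eta$, capped at $2^J$, and with $S_\beta$ in place of $S$ in the H\"older case. The selections add $O(mNR^d\log(2R))$ operations in total, over all scales, shells and dyadic radii up to $R$.

Let $L'$ be the quantity that replaces $L$ or $L_\beta$ in the statement. If $L'<N$, then $d/\gamma<p'$ gives $R^d\log(2R)\lesssim L'$, hence also $R^d\log(2N/R^d)\lesssim L'\log(2N/L')$. This proves the bounds. If $L'=N$, we take $R=2^J$ instead. No selection is then needed, and Algorithm \ref{alg} returns $\Theta$ exactly in $O(mN^2)$ operations.
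\end{proof}

\end{document}
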